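# Training Sets with Nearly Maximal Neuron Requirements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A training set of $N$ points in general position in $R^d$, $d\ge2$, can be separated by roughly $N/d$ hyperplanes, or first-layer threshold neurons. Data on the moment curve can require that many. This report asks which other data do. We prove that a set requiring at least $N/d-s$ hyperplanes, $s\ge0$, lies on at most $30d^2(s+\lg d+7)$ convex polygonal curves, however large $N$ is.

For two classes, and also when each point is its own class, we obtain a two-sided result. The amount by which the requirement falls short of $N/d$ is determined, within a factor $O(d)$ and an additive term $O(\lg d)$, by the least number of paths that cover the data subject to a hyperplane crossing condition. The factor $O(d)$ in this comparison is best possible.

## INTRODUCTION

Each neuron in the first layer of a threshold network reports on which side of a hyperplane the input lies. Two inputs that no such hyperplane separates are treated identically by all later layers. If the later layers are unrestricted, the first-layer requirement of a training set is therefore the least number $\lambda$ of hyperplanes that separate all pairs of points from different classes.

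The worst case is well understood numerically. For $N$ points in general position in $R^d$, Alltop (Reference 1) obtains $\lambda<N/d+\lg d+1$ by repeated ham sandwich cuts. He also shows that $(N-1)/d$ hyperplanes are needed when the points lie on the moment curve $(t,t^2,\dots,t^d)$ and neighbors belong to different classes. Baum (Reference 2) had shown that $\lceil N/d\rceil$ neurons suffice for two classes. Bounds like Alltop's for separating all pairs appear in References 3 and 4, and Reference 5 treats random points.

Alltop regards the worst case as unrealistic because his example is one-dimensional. That judgment depends on a question which his report does not raise.

*Must every training set that needs nearly $N/d$ neurons lie along a few curves?*

We show that it must. Call a polygonal curve convex if no hyperplane crosses more than $d$ of its edges. For $d\ge2$ and any number of classes, a set in general position with $\lambda\ge N/d-s$, $s\ge0$, lies on at most $30d^2(s+\lg d+7)$ convex curves.

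For two classes we can say more. Cover the data by disjoint polygonal paths, so that the class changes along every edge and no hyperplane crosses more than $d$ edges *of all the paths together*. Let $\rho$ be the least possible number of paths, and let $\sigma=\max\{0,N/d-\lambda\}$. Then

$$d\,\sigma\;\le\;\rho\;\le\;15d^2(\sigma+\lg d+7).$$

The factor $d$ on the left is best possible, and the factor $15d^2$ on the right is best possible up to an absolute constant. The same inequalities hold for the separation of all pairs, provided that the crossing condition counts only pairwise disjoint edges. This change is necessary.

The implication from curves to large requirements is familiar. It is the argument of References 1 and 4, and close pairs of points serve the same purpose in References 5 and 6. Marda (Reference 7) studies the related problem of dividing a planar set evenly by lines, and shows that curves of low stabbing number are an obstacle even in the absence of large convex subsets.

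Our contribution is the reverse implication, for which we know of no earlier result. The general theorems give much weaker conclusions. Every set has a spanning path with $O(N^{1-1/d})$ crossings per hyperplane (Reference 8), whereas we need $d$ crossings. A planar set may have only $O(\lg N)$ points in convex position (Reference 9). Reference 10 cuts a curve with at most $d+1$ crossings per hyperplane into boundedly many convex arcs, but there the curve is given. Here it has to be recovered from the single number $\lambda$.

The proof refines the separation algorithm of Reference 1, which creates $d$ new parts with each hyperplane once it is under way. Every additional part saves $1/d$ of a neuron. If no additional part can be obtained with one or two hyperplanes, then each part, apart from its ends, appears in the same linear order from all the other parts. These orders supply the curves.

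## NOTATION

Throughout, $d\ge2$ and $\lg$ is the logarithm to base 2. The set $X\subset R^d$ has $N$ points and is in general position, meaning that any $d+1$ or fewer of its points are affinely independent. $\mathcal X$ is a partition of $X$ into classes, and $\mathcal S$ is the partition into singletons.

Hyperplanes miss $X$ unless they are described as passing through certain points. A hyperplane *splits* a set that has points on both sides of it. It *crosses* an edge $xy$ if it splits $\{x,y\}$.

**DEFINITION 1.** As in Reference 1, $\lambda_{\min}(X/\mathcal X)$ is the least number of hyperplanes that separate all pairs of points from different classes. The *shortfall* is

$$\sigma(X/\mathcal X)=\max\{0,\;N/d-\lambda_{\min}(X/\mathcal X)\}.$$

**DEFINITION 2.** A *path system* on $X$ is a graph with vertex set $X$ whose components are paths, single points included. A system with $r$ paths has $N-r$ edges. Edges are *disjoint* if they have no common vertex. A system is

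- *alternating* if every edge joins different classes;
- *convex* if no hyperplane crosses $d+1$ of its edges;
- *weakly convex* if no hyperplane crosses $d+1$ pairwise disjoint edges.

A *convex curve* is a single path of which no hyperplane crosses $d+1$ edges.

**DEFINITION 3.** $\rho(X/\mathcal X)$ is the least number of paths in an alternating convex system, and $\rho_w(X/\mathcal X)$ is the least number in an alternating weakly convex system.

The system without edges qualifies in both cases, and $\rho_w\le\rho\le N$.

We use three standard facts.

**FACT 1.** A hyperplane through some points of $X$ can be *tilted* so that these points fall on any prescribed sides, while the other points of $X$ keep their sides.

Indeed, the points on the hyperplane $f=0$ are affinely independent, so some affine function $g$ has the prescribed signs there. Replace $f$ by $f+\varepsilon g$ with $\varepsilon>0$ small.

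**FACT 2** (Discrete Ham Sandwich Theorem, Reference 1, Theorem 6). Given at most $d$ disjoint subsets of $X$, one hyperplane divides each of them into two sets whose sizes differ by at most 1.

**FACT 3** (McNaughton's rule, Reference 11). Suppose that $a>0$ tasks are grouped into jobs, each having at most $a/d$ tasks. They can be performed in $\lceil a/d\rceil$ rounds so that each round has at most $d$ tasks, all from different jobs, and each job performs its tasks in order.

To see this, list $a$ slots job by job and assign slot $i$ to round $i$ modulo $\lceil a/d\rceil$. Each job receives distinct rounds and uses them in chronological order.

## PATH SYSTEMS AND LOWER BOUNDS

We begin with the direction from curves to neuron requirements. Part (a) below is the counting argument of Reference 1. Part (b) needs more care, because a hyperplane may cross as many as $2d$ edges of a weakly convex system.

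**THEOREM 1.**

(a) For every $\mathcal X$, $\ \lambda_{\min}(X/\mathcal X)\ge (N-\rho(X/\mathcal X))/d$.

(b) For singleton classes, $\ \lambda_{\min}(X/\mathcal S)\ge (N-\rho_w(X/\mathcal S))/d$.

**PROOF.** (a) Every edge of an alternating convex system must be crossed, and each hyperplane crosses at most $d$ of them.

(b) Let $F$ be a weakly convex system with $r$ paths, and let $\mathcal H$ separate all pairs. The edges crossed by one member of $\mathcal H$ form vertex-disjoint subpaths. A subpath with $\ell$ edges contains $\lceil\ell/2\rceil$ disjoint edges. It can also be partitioned into $\lceil\ell/2\rceil$ *tokens*, each consisting of one edge or two adjacent edges. Hence the edges crossed by each hyperplane can be partitioned into at most $d$ tokens.

Fix these partitions. Let $E_1$ be the set of edges that occur as one-edge tokens, and let $V_2$ be the set of middle vertices of two-edge tokens. Then $|E_1|+|V_2|\le d|\mathcal H|$.

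Suppose that distinct points $x,y\notin V_2$ lie in one component of $F-E_1$. Every token has either zero or two edges on the subpath from $x$ to $y$. Every member of $\mathcal H$ therefore crosses this subpath an even number of times and fails to separate $x$ from $y$. This is impossible.

Thus each of the $r+|E_1|$ components of $F-E_1$ contains at most one point outside $V_2$. It follows that

$$N\le r+|E_1|+|V_2|\le r+d|\mathcal H|.\qquad\blacksquare$$

**EXAMPLE 1.** Fix $d$. Take $n$ points of a slightly perturbed grid, in general position and separated by $O(n^{1/d})$ hyperplanes. Replace each by two very close points, one from each of two classes, keeping general position. No hyperplane passes near $d+1$ of the original points, so the $n$ short edges form an alternating convex system. Thus $\rho_w\le\rho\le n$.

By Fact 1, the close pairs can be split $d$ at a time. All $N=2n$ points are then separated by $n/d+o(n)$ hyperplanes, and $d\sigma\ge n-o(n)$. Consequently the inequalities $d\sigma\le\rho$ for two classes and $d\sigma\le\rho_w$ for singletons, which Theorem 1 provides, are asymptotically sharp.

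**EXAMPLE 2.** The well-known double circle shows why both kinds of convexity are needed. Let $a_1,\dots,a_n$ be the vertices of a regular polygon in $R^2$, with $n\ge5$ and indices modulo $n$. Obtain $b_i$ by moving the midpoint of $a_ia_{i+1}$ a small distance $\varepsilon$ toward the center. Here $N=2n$.

The path $a_1b_1a_2b_2\cdots a_nb_n$ is weakly convex for small $\varepsilon$. Otherwise, letting $\varepsilon\to0$, some line would meet three pairwise disjoint closed half-sides of the polygon. A line meeting the boundary in three points contains a side. It then meets only four consecutive half-sides, no three of which are disjoint. By Theorem 1(b), separating all pairs takes at least $(N-1)/2$ lines.

However, every convex system on these points has at least $N/16$ paths. Some line cuts off $\{a_i,a_{i+1}\}$, so these two points must be joined if both have degree 2. If $a_{i-1},a_i,b_i,a_{i+1},a_{i+2}$ all had degree 2, a line cutting off $\{a_i,b_i,a_{i+1}\}$ would therefore cross four edges. Each of these $n$ quintuples thus contains an end of a path. A point belongs to at most four quintuples, so there are at least $n/8$ paths.

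Finally, take the $a_i$ as one class and the $b_i$ as the other. The path above is alternating, yet $\lceil N/4\rceil$ lines separate the classes by cutting off the $a_i$ in pairs.

The double circle consists of two interlaced convex curves. The next lemma shows that every weakly convex path has this form. The determinant argument adapts Lemma 2.1 of Reference 10.

**LEMMA 1.** If $p_1p_2\cdots p_n$ is a path in a weakly convex system, then $p_1p_3p_5\cdots$ and $p_2p_4p_6\cdots$ are convex curves.

**PROOF.** Write $[q_0,\dots,q_d]$ for the determinant with columns $(q_j,1)^T$. Call an increasing $(d+1)$-tuple of indices *spaced* if consecutive entries differ by at least 2. We first show that $[p_{i_0},\dots,p_{i_d}]$ has the same sign for all spaced tuples.

Consider two spaced tuples that differ in just one entry, which is $i$ in one and $i+1$ in the other. If their signs differ, the hyperplane through the $d$ common points separates $p_i$ from $p_{i+1}$. A common index $j$ satisfies $j\le i-2$ or $j\ge i+3$. Assign to it the edge $p_jp_{j+1}$ in the first case and $p_{j-1}p_j$ in the second. These $d$ edges and $p_ip_{i+1}$ are pairwise disjoint. By Fact 1, the hyperplane can be tilted to cross all of them, contrary to weak convexity.

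Every spaced tuple can be brought to $(1,3,\dots,2d+1)$ through spaced tuples by lowering one entry at a time. So all signs agree.

Now suppose that a hyperplane crosses $d+1$ edges of one of the two curves, at points $q_0,\dots,q_d$ in order. Then $[q_0,\dots,q_d]=0$. Write each $q_j$ as a positive combination of the ends of its edge, and expand. Terms with a repeated point vanish. The others come from spaced tuples and have one sign, and the term using all the left ends is among them. The sum is nonzero, a contradiction. $\blacksquare$

## STABLE PARTITIONS

We now examine partitions on which the rate of $d$ new parts per hyperplane cannot be exceeded in two steps. Class labels play no role in this section.

**DEFINITION 4.** Let $\mathcal P$ be a partition of $X$ into nonempty *parts*. A part is *nontrivial* if it has at least two points. An *improvement* of $\mathcal P$ is a list of $t$ hyperplanes, $t=1$ or $2$, that cuts the parts into at least $|\mathcal P|+td+1$ nonempty pieces. $\mathcal P$ is *stable* if it has no improvement and has at least $3d$ nontrivial parts.

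**DEFINITION 5.** A *pivot* for a part $P$ is a set consisting of one point from each of $d-1$ nontrivial parts other than $P$.

**LEMMA 2.** Each part $P$ of a stable partition has an ordering $p_1,\dots,p_n$ with the following property. For every pivot $Q$ for $P$ and every $j$ with $3\le j\le n-2$, the hyperplane through $Q\cup\{p_j\}$ has $p_1,\dots,p_{j-1}$ on one side and $p_{j+1},\dots,p_n$ on the other.

**PROOF.** We may assume $n\ge5$. We first associate an order with each pivot $Q$.

Choose a point $z$ in a nontrivial part that differs from $P$ and misses $Q$. The hyperplane through $Q\cup\{z\}$ contains no other point of $X$. If it split $P$, we could tilt it to put each of its $d$ points opposite another point of the same part. It would then split $d+1$ parts and be an improvement. Hence $P$ lies strictly on one side of it.

Project $R^d$ affinely onto a plane so that the $(d-2)$-flat spanned by $Q$ goes to the origin. The image of $P$ lies in an open half-plane bounded by a line through the origin. By general position its points have distinct polar angles. Ordering them by angle within the half-plane gives the *$Q$-order*. It has two properties.

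(i) The hyperplane through $Q$ and a point $p\in P$ has the predecessors of $p$ on one side and its successors on the other.

(ii) For each nonempty proper initial segment $A$, some hyperplane separates $A$ from $P-A$ and splits all $d-1$ parts that meet $Q$.

For (ii), take a hyperplane through $Q$ at an intermediate angle and tilt it.

Call a division of $P$ into an initial and a final segment of the $Q$-order a *$Q$-cut* if both segments have at least two points. We regard a cut as an unordered pair of sets. We claim that all pivots have the same cuts.

First suppose that no part meets both $Q$ and $Q'$. Let $\{A',B'\}$ be a $Q'$-cut, where $A'$ contains the first point of the $Q$-order. Let $A$ be the initial segment of the $Q$-order that ends at the first point of $B'$. Then $A$ meets both $A'$ and $B'$. Also $P-A$ meets $B'$, since $|B'|\ge2$.

If $P-A$ met $A'$, the two hyperplanes supplied by (ii) for $Q$ and $Q'$ would cut $P$ into four pieces and split $2(d-1)$ other parts. This would add at least $2d+1$ pieces and be an improvement. Hence $A'$ is $A$ without its last point, and $\{A',B'\}$ is a $Q$-cut. By symmetry, $Q$ and $Q'$ have the same cuts.

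For two arbitrary pivots, the supply of $3d$ nontrivial parts provides a third pivot that shares no part with either. This proves the claim.

Number $P$ in the order of one fixed pivot. For $3\le j\le n-2$, each of the nested sets $\{p_1,\dots,p_{j-1}\}$ and $\{p_1,\dots,p_j\}$ is a side of a cut. In any $Q$-order, each is therefore an initial or a final segment. They are of the same kind, because they are nested, nonempty, and proper. Thus $\{p_1,\dots,p_{j-1}\}$ is either the set of predecessors or the set of successors of $p_j$ in the $Q$-order. Property (i) completes the proof. $\blacksquare$

**DEFINITION 6.** For a stable partition $\mathcal P$, fix the orderings of Lemma 2. The *inner system* $F(\mathcal P)$ has, in each part $p_1,\dots,p_n$, the edges $p_jp_{j+1}$ with $4\le j\le n-3$.

The inner system has at most $6|\mathcal P|$ paths. The next lemma says that selected edges of it can be set aside while the remaining separation is done at the full rate.

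**LEMMA 3.** Let $\mathcal P$ be a partition of $X$ with $|P|-1\le N/(4d)$ for every part $P$. Let $E$ be a set of edges with $|\mathcal P|+|E|\le 3N/4$. Assume either that $E$ is empty, or that $\mathcal P$ is stable and $E\subseteq F(\mathcal P)$. Then

$$\left\lceil\frac{N-|\mathcal P|-|E|}{d}\right\rceil$$

hyperplanes suffice to separate every two points that lie in the same part but in different components of the graph $(X,E)$.

**PROOF.** For each part $P$ we maintain a division into pieces, starting with the single piece $P$. A task replaces one piece by two pieces that have been separated from each other. Any other separation that happens to occur is ignored. There are two kinds of task, and in each part those of the first kind come first.

*First kind.* For each pair $p_jp_{j+1}\notin E$ that shares a vertex with an edge of $E$, separate $\{p_1,\dots,p_j\}$ from the rest of $P$. By Definition 6, $3\le j\le n-2$. During these tasks the pieces are intervals, and each task divides one interval. Afterward, every component of $(X,E)$ in $P$ that has an edge is a piece by itself.

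*Second kind.* While some other piece contains two points $u$ and $u'$, separate $u$ from $u'$, and divide that piece according to the hyperplane used.

The final pieces are the components of $(X,E)$. Hence the total number of tasks is $a=N-|\mathcal P|-|E|\ge N/4$. The number belonging to $P$ is fixed in advance and is at most $|P|-1\le a/d$. In particular, at least $d$ parts are nontrivial. By Fact 3, it suffices to perform up to $d$ tasks from different parts with one hyperplane.

Each task names one point, $p_j$ or $u$. If there are fewer than $d$ tasks, add one point from each of enough further nontrivial parts. Take the hyperplane through these $d$ points. It contains no other point of $X$.

For a task of the first kind, the other $d-1$ points form a pivot. By Lemma 2, it remains only to place $p_j$ on the side of $p_1$. For a task of the second kind, it remains to place $u$ opposite $u'$. A single tilt does all of this. $\blacksquare$

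## RECOVERING THE CURVES

The following algorithm either produces a small separating family or explains its failure by producing a path system.

**SEPARATION OR COVERING ALGORITHM.**

INPUT: A training set $X/\mathcal X$ and a real number $s\ge0$.

OUTPUT: Either fewer than $N/d-s$ hyperplanes that separate the classes, or an alternating weakly convex system with at most $6M$ paths. For two classes, the system is convex.

Here $k$ is the integer with $4d\le2^k<8d$, and

$$m=2^k,\qquad D=\lceil ds\rceil+(k+1)d,\qquad M=m+(2d+1)D.$$

If $N<4M$, output the system without edges. Assume from now on that $N\ge4M$.

We maintain a list $\mathcal H$ of hyperplanes and a partition $\mathcal P$ such that $\mathcal H$ separates any two points in different parts. Progress is measured by

$$v=|\mathcal P|-d|\mathcal H|.$$

**Step A. Bisect.** Starting from $\{X\}$, bisect every part $k$ times. By Fact 2, a level with $2^j$ parts takes $\lceil2^j/d\rceil$ hyperplanes. We obtain $m$ parts, with

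$$d|\mathcal H|\le\sum_{j=0}^{k-1}(2^j+d-1)<m+kd.$$

Thus $v>-kd$. Each part has at most $\lceil N/m\rceil$ points, so

$$|P|-1\le N/(4d).\tag{1}$$

Later refinements preserve (1).

**Step B. Improve.** If $\mathcal P$ has an improvement with $t$ hyperplanes, append them to $\mathcal H$. Refine $\mathcal P$ so that it gains exactly $td+1$ parts, merging pieces of a common old part if there are too many. This raises $v$ by 1. Repeat until no improvement exists or $D$ improvements have been made.

If $G$ is the number made, then

$$v>G-kd,\qquad |\mathcal P|\le m+(2d+1)G\le M\le N/4.\tag{2}$$

Hence $\sum_P(|P|-1)\ge3N/4$, and (1) shows that at least $3d$ parts are nontrivial. If $G<D$, the partition $\mathcal P$ is therefore stable.

**Step C. Collect defects.** Suppose $G<D$. A *defect* is a set of edges of $F(\mathcal P)$ of one of two types.

- Type 1: a single edge whose ends are in the same class.
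- Type 2: a set of $d+1$ edges crossed by one hyperplane, such that whenever two of them, $xy$ and $yz$, share a vertex, $x$ and $z$ are in the same class.

Choose defects one at a time, each having no vertex in common with those chosen before. Stop when no further choice is possible or $D-G$ have been chosen. If $G=D$, choose none.

Let $g$ be the number chosen, $g_2$ the number of type 2, and $E$ the set of all their edges. Then

$$|E|=g+dg_2.\tag{3}$$

**Step D. If $G+g=D$, separate.** By (2) and (3),

$$|\mathcal P|+|E|\le m+(2d+1)G+(d+1)g\le M\le N/4.$$

Lemma 3 applies. Its hyperplanes, together with $\mathcal H$, separate any two points in different components of $(X,E)$. Add the crossing hyperplane of each chosen defect of type 2.

The resulting family separates the classes. Indeed, a component of $(X,E)$ that has an edge is a path contained in a single defect. For type 1, its two points are in the same class. For type 2, the points in even positions belong to one class, as do the points in odd positions. The added hyperplane crosses every edge of the path, so it separates the even positions from the odd ones.

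Let $\Lambda$ be the total number of hyperplanes. By (2) and (3),

$$\begin{aligned}
d\Lambda&<d|\mathcal H|+(N-|\mathcal P|-|E|+d)+dg_2\\
&=N-v-g+d\\
&<N-(G+g)+(k+1)d\\
&=N-\lceil ds\rceil .
\end{aligned}$$

Thus $\Lambda<N/d-s$. Output this family.

**Step E. If $G+g<D$, cover.** In this case $\mathcal P$ is stable, and every defect shares a vertex with a chosen one. Delete from $F(\mathcal P)$ every edge that has a vertex in a chosen defect. This removes at most $3(d+1)g$ edges. The remaining system $F$ contains no defect, and its number of paths is at most

$$6|\mathcal P|+3(d+1)g\le6m+6(2d+1)(G+g)\le6M.$$

$F$ is alternating because it has no defect of type 1. It is weakly convex because $d+1$ disjoint edges crossed by one hyperplane would be a defect of type 2. If there are just two classes, the condition on shared vertices holds automatically in an alternating system, so $F$ is convex. Output $F$.

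It remains to estimate $M$. We have $m<8d$ and $D<d(s+\lg d+4)+1$. Since $d\ge2$, also $2d+1\le5d/2$. Therefore

$$M<\tfrac52d^2(s+\lg d+4)+\tfrac{21}2d<\tfrac52d^2(s+\lg d+7).$$

We have proved the main result.

**THEOREM 2.** Let $X$ be an $N$-set in general position in $R^d$, $d\ge2$, and let $\mathcal X$ be any partition of $X$ into classes. If $s\ge0$ and $\lambda_{\min}(X/\mathcal X)\ge N/d-s$, then

$$\rho_w(X/\mathcal X)\le15d^2(s+\lg d+7).$$

If $\mathcal X$ has two classes, the same bound holds for $\rho(X/\mathcal X)$.

Theorems 1 and 2 together give the two-sided estimates.

**COROLLARY 1.** If $\mathcal X$ has two classes and $\sigma=\sigma(X/\mathcal X)$, then

$$d\sigma\le\rho(X/\mathcal X)\le15d^2(\sigma+\lg d+7).$$

For singleton classes and $\sigma=\sigma(X/\mathcal S)$,

$$d\sigma\le\rho_w(X/\mathcal S)\le15d^2(\sigma+\lg d+7).$$

Applying Lemma 1 to each path in Theorem 2 answers the question of the Introduction.

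**COROLLARY 2.** For any number of classes, if $s\ge0$ and $\lambda_{\min}(X/\mathcal X)\ge N/d-s$, then $X$ can be partitioned into the vertex sets of at most $30d^2(s+\lg d+7)$ convex curves.

**REMARKS.** The moment curve shows that the largest requirement among $N$-sets is at least $(N-1)/d$. Every set attaining it therefore lies on at most $30d^2(\lg d+8)$ convex curves.

For fixed $d$, hyperplanes divide $X$ in only $O(N^d)$ ways, and each step of the algorithm can be carried out in polynomial time by searching through them.

The final theorem shows that the order $d^2s$ in Theorem 2 is correct.

**THEOREM 3.** Let $d\ge2$, $s\ge2500$, and $N\ge d^2s$ be integers. There are an $N$-set $X$ in general position in $R^d$ and a two-class partition $\mathcal X$ such that

$$\lambda_{\min}(X/\mathcal S)\ge\lambda_{\min}(X/\mathcal X)\ge N/d-s,$$

while every weakly convex system on $X$ has at least $d^2s/6$ paths.

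**PROOF.** The construction is given in the Appendix. $\blacksquare$

Thus, for integers $s\ge\max\{2500,\lg d\}$ and $N\ge d^2s$, the best possible bound in either assertion of Theorem 2 lies between $d^2s/6$ and $31d^2s$.

## SUMMARY

For data in general position, a first-layer requirement close to $N/d$ forces one-dimensional structure. A set that comes within $s$ neurons of this figure lies on $O(d^2(s+\lg d))$ convex curves, for any number of classes and any $N$.

For two classes, the sets near the worst case are those covered by a few paths that alternate between the classes and jointly meet every hyperplane at most $d$ times. For the separation of all pairs, the correct condition counts only disjoint edges, and it admits further examples such as the double circle. In both cases the least number of paths is between $d\sigma$ and $O(d^2(\sigma+\lg d))$. Example 1 and Theorem 3 show that both orders $d\sigma$ and $d^2\sigma$ occur.

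Some questions remain. For intermediate numbers of classes, Theorem 2 gives a necessary condition and Theorem 1(a) a sufficient one, but we have no single parameter that serves in both directions. We do not know whether the term $\lg d$, which comes from the initial bisections, can be removed. Theorem 3 concerns path systems, and we make no claim that the number of separate curves in Corollary 2 is optimal.

## Appendix

## PROOF OF THEOREM 3

The construction extends the classical rule that three distinct points of the cubic $(t,t^3)$ are collinear exactly when their parameters sum to zero. Let

$$\gamma(t)=(t,t^2,\dots,t^{d-1},t^{d+1}).$$

The affine functions on $R^d$, restricted to $\gamma$, are exactly the polynomials of degree at most $d+1$ with no $t^d$ term. This gives the following.

**FACT.** A hyperplane meets $\gamma$ in at most $d+1$ points. If it meets $\gamma$ in $d+1$ points, their parameters sum to zero. Conversely, if distinct numbers $z_0,\dots,z_d$ sum to zero, then $\prod_j(t-z_j)$ is the restriction of an affine function.

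*The set.* Put $n=d^2(s-1)$ and $I=[-n/2,n/2]$. Fix an irrational $\theta\in(0,1/2)$. The *core* parameters are

$$t_i=i-\frac{n+1}{2}+\theta\in I,\qquad 1\le i\le n.$$

The *outer* parameters $t_{n+1}<\dots<t_N$ are any numbers greater than $dn/2$. Let $X$ consist of the points $x_i=\gamma(t_i)$, with the class of $x_i$ given by the parity of $i$.

A sum of $d+1$ core parameters is irrational. A sum of $d+1$ parameters that includes an outer one is positive. By the Fact, $X$ is in general position.

*The requirement.* Give an edge $x_ix_{i+1}$ weight $1/(d+1)$ if both ends are core points, and weight $1/d$ if both are outer points. Disregard $x_nx_{n+1}$.

A hyperplane crossing one of these edges meets $\gamma$ at a parameter between those of its ends. It therefore crosses at most $d+1$ weighted edges. If it crosses $d+1$, the intersection parameters sum to zero, so all the edges are core edges. In every case it crosses total weight at most 1.

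A separating family must cross every weighted edge. Hence

$$\lambda_{\min}(X/\mathcal X)\ge\frac{n-1}{d+1}+\frac{N-n-1}{d}\ge\frac Nd-\frac n{d^2}-1=\frac Nd-s.$$

*The number of paths.* Suppose that $F$ is a weakly convex system on $X$ with at most $n/5$ paths. By the token argument of Theorem 1, no hyperplane crosses more than $2d$ edges of $F$.

Apply this to hyperplanes on which the first coordinate is constant. At most $2d$ edges join core points to outer points, so at least $4n/5-2d$ edges have both ends in the core. Associate with each core edge the closed parameter interval between its ends. Each unit gap between consecutive core parameters lies in at most $2d$ of these intervals, so their total length is at most $2dn$.

Call a core edge *short* if its interval has length at most $40d$. At most $n/20$ core edges are not short. Thus the number of short edges is at least

$$3n/4-2d\ge2n/3.$$

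Let $A\subseteq I$ be the union of the intervals of the short edges, with the numbers $t_i$ removed. A component of the union having length $\ell$ contains $\ell+1$ core parameters. It accounts for at most $\ell$ edges, since $F$ is a forest. Therefore $A$ has measure at least $2n/3$.

We now find $d+1$ numbers in $A$ that sum to zero and are pairwise more than $80d$ apart.

- If $d$ is odd, put $c=0$. We seek $(d+1)/2$ pairs $\{z,c-z\}$.
- If $d$ is even, first choose $z_0\in A\cap[-n/5,n/5]$. This is possible because $I-A$ has measure at most $n/3$. Put $c=-2z_0/d$. We seek $d/2$ pairs $\{z,c-z\}$.

In either case the total is zero and $|c|\le n/5$. The sets $A$ and $c-A$ lie in a common interval of length at most $6n/5$. Their intersection therefore has measure at least

$$\frac{4n}{3}-\frac{6n}{5}=\frac{2n}{15}>320d^2.$$

Choose the pairs successively, with $z\in A\cap(c-A)$. At each stage at most $d-1$ numbers have been chosen. Keeping both $z$ and $c-z$ more than $80d$ from one of them excludes measure at most $320d$. Keeping $z$ and $c-z$ more than $80d$ from each other excludes measure $80d$. The total excluded is less than $320d^2$, so a choice is always possible.

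Each resulting number $z_j$ is interior to the interval of a short edge. By the spacing, these $d+1$ intervals are pairwise disjoint. The polynomial $\prod_j(t-z_j)$ has exactly one simple root in each, and it vanishes at no $t_i$. By the Fact, it defines a hyperplane that crosses $d+1$ disjoint edges of $F$, a contradiction.

Every weakly convex system on $X$ thus has more than $n/5\ge d^2s/6$ paths. $\blacksquare$
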